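# On estimation of the mode when only the asymmetry of the peak is smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mode of a bounded unimodal density on the line. The odd part of the density about the mode is assumed to be an odd polynomial without linear term, up to an error $O(|x|^\beta)$, $\beta>2$. The even part has to decrease at least as fast as a parabola, but may otherwise be arbitrarily rough. It is shown that the minimax rate is the classical $n^{-(\beta-1)/(2\beta+1)}$ for $\beta\le3$, but only $n^{-(\beta+1)/(2\beta+8)}$ for $\beta>3$. In the latter range, no fixed symmetric, compactly supported $C^2$ kernel with a non-random vanishing bandwidth improves on $n^{-2/7}$, whereas a kernel with two bandwidths, of orders $h$ and $h^2$, attains the optimal rate. The asymptotic minimax probability of a one-sided error is determined exactly. The results extend to kinks. A confidence set which adapts to the sharpness of the peak, up to a logarithmic factor, is also given.

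**AMS subject classification:** 62G05, 62G07, 62C20

**Key words and phrases:** mode, kernel smoothing, local symmetry, non-smooth peaks, minimax rate, exact constant

## 1 Introduction

The mode $\theta$ of a density $f$ is usually estimated by maximizing a kernel estimator based on i.i.d. observations $X_1,\dots,X_n$ (Parzen, 1962). If the peak is quadratic and $f$ has smoothness $\beta>2$, the optimal rate is $n^{-(\beta-1)/(2\beta+1)}$ (Eddy, 1980; Romano, 1988; Tsybakov, 1990; for adaptation see Klemelä, 2005). If only quadratic decay around $\theta$ is assumed, the rate is $n^{-1/5}$ (Donoho and Liu, 1991; for other powers see Arias-Castro, Qiao and Zheng, 2021). Cusp-shaped modes were treated by Ehm (1996). Recent work on exactly symmetric densities includes Chacón and Fernández Serrano (2024) and Wang and Gao (2026).

Ziegler (2003) proposed to let approximate symmetry take the place of smoothness. Write

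$$f_e(x)=\tfrac12\big(f(\theta+x)+f(\theta-x)\big),\qquad f_o(x)=\tfrac12\big(f(\theta+x)-f(\theta-x)\big).\tag{1}$$

For a symmetric kernel, the expected slope of the estimator at $\theta$ depends on $f_o$ only. Ziegler therefore admits a kink at $\theta$, under conditions which give $f_o(x)=O(|x|^\beta)$ with $2<\beta\le3$. He still requires two derivatives on either side of $\theta$. This suggests a question. Can the smoothness of $f_e$ be given up altogether, and does additional smoothness of $f_o$ then continue to pay in the usual way?

We show that the answer changes at $\beta=3$, which is just where Ziegler's range ends. Let $f$ be bounded and unimodal, and let $f_e$ decrease at least as fast as a parabola. For $\beta\le3$ the roughness of $f_e$ costs nothing in the rate. For $\beta>3$, when $f_o$ may contain an unknown cubic term, the minimax rate is

$$n^{-(\beta+1)/(2\beta+8)}.$$

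This is faster than $n^{-2/7}$ and slower than the classical rate. We obtain the corresponding exponents for all peaks between a kink and a parabola, together with the exact constant for one-sided error probabilities.

The reason is as follows. Shifting the even part by $\delta$ produces an odd part of about $\delta f_e'$. If nothing prevents $f_e'$ from being proportional to $x^3$ over a long stretch, the shift looks like skewness there, and remains visible only in a much smaller window. The optimal kernel locates the peak in the small window and measures the skewness in the large one.

Several ideas are borrowed. The risk criterion and its reduction to a test are due to Huber (1968). Truncated weights for remainder conditions such as (4) below appear in Sacks and Ylvisaker (1978), and Lemma 1 is a duality argument of the kind used by Donoho (1994). Two proportional bandwidths were combined for bias reduction by Schucany and Sommers (1977). For $\beta\le3$ our exponent is the one which the usual bias-variance computation suggests, and we claim no novelty for it. To our knowledge, the rates for $\beta>3$ and the exact constants for these classes are new.

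Section 2 contains the assumptions and the estimator, and Section 3 the minimax theorem. In Section 4 we show that a single bandwidth is not enough. Section 5 deals with tests for a peak at a preassigned location and with the resulting confidence set.

## 2 Assumptions

Fix exponents with $1\le\gamma\le2$ and $0\le\eta<\gamma<\beta$, and positive constants $c,L,\Lambda,M,r$ with

$$cr^\gamma/\gamma+\Lambda r^\eta\le M\le 1/(2r).\tag{2}$$

Put $m=\min(\beta,3)$. Let $J$ be the set of odd integers $j$ with $3\le j<\beta$, and let $\mathcal P$ be the linear span of the $x^j$, $j\in J$. Thus $\mathcal P=\{0\}$ if $\beta\le3$.

**Assumption $\mathcal S$** (at the point $\theta$)

$$f\le M,\quad f\text{ is nondecreasing on }(-\infty,\theta]\text{ and nonincreasing on }[\theta,\infty),\tag{3}$$

$$|f_o(x)-p(x)|\le Lx^\beta\ \text{ on }[0,r]\text{ for some }p\in\mathcal P.\tag{4}$$

**Assumption $\mathcal F$** Assumption $\mathcal S$ holds at $\theta$, and on $[0,r]$

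$$f_e(x)=f(\theta)-cx^\gamma/\gamma-D(x),\quad D\text{ nondecreasing},\quad 0\le D(x)\le\Lambda x^\eta.\tag{5}$$

We also write $\mathcal F$ for the class of these densities. Below, $C,c_1,c_2$ denote positive constants which do not depend on $n$ or $f$, and all $O$- and $o$-terms are uniform in $f$.

**Remarks** (a) The case $\gamma=2$ comprises smooth peaks and kinks alike, while $\gamma=1$ forces a kink or something sharper. If $\eta=0$ and $\Lambda=M-cr^\gamma/\gamma$, the upper bound on $D$ is automatic. The case described in the abstract is this one, with $\gamma=2$.

(b) Condition (4) holds for suitable $L,r$ if $f'(\theta-0)=-f'(\theta+0)$, $f$ is continuous at $\theta$, and $f'$ is quasi-smooth of order $\beta-1$ in the sense used by Ziegler (2003).

(c) Since $|p|\le M+Lr^\beta$ on $[0,r]$, the coefficients of $p$ are bounded. Hence

$$|f_o(x)|\le C|x|^m\qquad(|x|\le r).\tag{6}$$

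As $m>\gamma$, the mode of $f\in\mathcal F$ is unique.

For $\beta>3$ one more constant is needed. Call $q(u)=\sum_{j\in J}q_ju^j$ *admissible* if

$$q(u)\ge-u^\beta\quad(u>0),\qquad\int_0^y(q(u)-u^\beta)_+\,du\le y^\eta\quad(y>0),\tag{7}$$

and let $A$ be the supremum of $q_3$ over all admissible $q$. For example, if $\eta=0$ and $3<\beta\le5$, then $A=(4(\beta+1)/(\beta-3))^{(\beta-3)/(\beta+1)}$.

Let $W$ be the set of measurable $w\ge0$ with $\int_0^yw\le y^\eta$ for all $y>0$. For $\chi\in C_c^\infty(0,\infty)$ put

$$N(\chi)=\sup_{w\in W}\int\chi w+\int|\chi(u)|u^\beta du.$$

**Lemma 1** *Let $\beta>3$. Then $0<A<\infty$, and the supremum is attained. For each $A'>A$ there are $\chi_j\in C_c^\infty(0,\infty)$, $j\in J$, such that $\int\chi_j(u)u^idu=\mathbf 1\{i=j\}$ for $i,j\in J$, and $N(\chi_3)\le A'$.*

**Proof** The admissible polynomials form a closed set which is bounded in $L^1(0,1)$, hence compact. It contains $u^3$. This proves the first assertion.

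The map $\chi\mapsto(\int\chi u^j)_{j\in J}$ is onto $\mathbb R^J$. Let $V(v)$ be the infimum of $N(\chi)$ over all $\chi$ with moment vector $v$. Then $V$ is finite, nonnegative and sublinear. By the Hahn-Banach theorem there is a linear functional $\sum q_jv_j\le V(v)$ which agrees with $V$ at the unit vector $e_3$. The corresponding polynomial satisfies $\int\chi q\le N(\chi)$ for all $\chi$.

Taking $\chi\le0$ gives the first condition in (7). Taking $0\le\chi\le1$ with support in $(0,y)$ gives the second. Hence $V(e_3)=q_3\le A$, which yields $\chi_3$. The other $\chi_j$ exist by surjectivity. $\square$

The exponent of the minimax rate will be

$$\nu=\frac1{2+(2\gamma-1)\sigma},\qquad\sigma=\begin{cases}\dfrac1{\beta+1-\gamma},&\beta\le3,\\[3mm]\dfrac{4-\eta}{(4-\gamma)(\beta+1-\eta)},&\beta>3.\end{cases}\tag{8}$$

**Assumption $\mathcal H$** The tolerance is $\delta=sn^{-\nu}$ for a fixed $s>0$, or, in Section 5, $\delta=(\log n/n)^\nu$. The bandwidths are given by

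$$Lb^{\beta+1-\gamma}=c\delta\quad(\beta\le3),\qquad\quad Lh^{\beta+1-\eta}=\Lambda\delta,\ \ A\Lambda b^{4-\gamma}=ch^{4-\eta}\quad(\beta>3).\tag{9}$$

We put $\tau=b/(\log n)^2$.

**Remark** The bandwidth $b$ is a constant multiple of $\delta^\sigma$, and $0<\sigma<1$. Thus $b$ and $\delta/b$ tend to zero faster than any power of $1/\log n$. For $\beta>3$ so do $h$ and $b/h$. Moreover, in that case $b\ge c_1h^2$ and

$$\Lambda h^{\eta-4}b^4=cb^\gamma/A,\qquad Lh^{\beta-3}b^4=c\delta b^\gamma/A.\tag{10}$$

Now we turn to the kernel. For $u>0$ let

$$\psi(u)=(u^{\gamma-1}-u^m)_+,\qquad\mu_j=\int_0^1u^j\psi(u)du,\qquad I=\int_0^1\psi^2=\mu_{\gamma-1}-\mu_m .$$

**Assumption $\mathcal K$** If $\beta\le3$, put $\varepsilon=0$. If $\beta>3$, fix $\varepsilon\in(0,1)$ and take the $\chi_j$ from Lemma 1 with $A'=(1+\varepsilon I/\mu_3)A$. Let $\psi_n$ be the odd function with

$$\psi_n(x)=\psi(x/b)-\sum_{j\in J}\mu_j(b/h)^{j+1}\chi_j(x/h)\qquad(x>0),\tag{11}$$

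and put $K_n(x)=\int_{|x|}^\infty\psi_n$ and $K_n^0(x)=\int_{|x|}^\infty\psi(y/b)\,dy$.

We call the first term in (11) the *inner* part and the sum the *outer* part. The outer part is absent for $\beta\le3$. By construction,

$$\int_0^\infty\psi_np=0\qquad\text{for all }p\in\mathcal P.\tag{12}$$

The normalization of a kernel is immaterial for mode estimation, so we put

$$\hat f_n(t)=\frac1n\sum_{i=1}^nK_n(t-X_i),\qquad\hat f_n^0(t)=\frac1n\sum_{i=1}^nK_n^0(t-X_i).$$

Let $\theta_n^0$ be the smallest maximizer of $\hat f_n^0$. Our estimator $\theta_n$ is the smallest maximizer of $\hat f_n$ on $[\theta_n^0-2\tau,\theta_n^0+2\tau]$.

**Remark** For $\gamma=2$ and $\beta\ge3$, the kernel $K_n^0$ is a multiple of the biweight kernel of Eddy (1980). For $\beta>3$ it is corrected by a wide kernel of vanishing relative mass $O(b^2/h^2)$. If in addition $\eta=0$, then $b$ is a constant multiple of $h^2$.

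## 3 Toward an exact minimax result

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. There is an absolute constant $C_0$ such that, for $f\le M$ and $n\ge2$, the event

$$\Omega_n=\{|P_n(U)-P(U)|\le\omega_n(|U|)\text{ for all bounded intervals }U\},\quad\omega_n(y)=C_0\Big(\sqrt{\tfrac{My\log n}{n}}+\tfrac{\log n}{n}\Big),\tag{13}$$

has probability at least $1-1/n$. To see this, apply Bernstein's inequality to the intervals whose endpoints are $j/n$-quantiles of $P$. Every interval lies between two of these (the inner one possibly empty) whose probabilities differ from its own by at most $2/n$.

If $g$ has total variation $\|g\|_V$ and vanishes outside an interval of length $y$, integration by parts gives on $\Omega_n$

$$\Big|\int g\,d(P_n-P)\Big|\le\|g\|_V\,\omega_n(y),\qquad\Big|\int\big(g(\cdot-t)-g\big)\,d(P_n-P)\Big|\le\|g\|_V\,\omega_n(|t|).\tag{14}$$

For almost all $t$ we have $\hat f_n'(t)=n^{-1}\sum\psi_n(X_i-t)$. The first proposition concerns the expected slope

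$$S(t)=\int\psi_n(x)f(\theta+t+x)\,dx .$$

**Proposition 1** *Assume $\mathcal H$ and $\mathcal K$. Under $\mathcal S$ we have $|S(0)|\le C\delta b^\gamma$ for large $n$. Under $\mathcal F$, uniformly for $\delta(1-1/\log n)\le t\le3\tau$,*

$$S(t)\le-2cIb^\gamma t\,(1-\varepsilon-o(1)).\tag{15}$$

**Proof** Since $\psi_n$ and $f_o$ are odd,

$$S(t)=\int_0^\infty\psi_n(x)\big[f_e(x+t)-f_e(|x-t|)+f_o(x+t)+f_o(x-t)\big]dx .$$

For large $n$ all arguments lie in $[-r,r]$. Write $f_o=p+\rho$ with $|\rho(x)|\le L|x|^\beta$. Let $S_1,\dots,S_4$ be the contributions of the power in (5), of $D$, of $p$ and of $\rho$.

First,

$$S_1=-c\int_0^\infty\psi_n(x)\int_{|x-t|}^{x+t}y^{\gamma-1}dy\,dx=-2cb^\gamma t\,(\mu_{\gamma-1}+o(1)).$$

Here we use $t/b\to0$ and dominated convergence for the inner part. The outer part contributes $O(t(b/h)^4h^\gamma)=o(tb^\gamma)$.

Next, $S_2=-\int_0^\infty\psi_n\Delta$, where $\Delta(x)=D(x+t)-D(|x-t|)\ge0$. The inner part contributes at most zero, so that $S_2\le0$ for $\beta\le3$. For $\beta>3$, let the $\chi_j$ be supported in $[u_0,u_1]$, $u_0>0$. For $y$ in this interval,

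$$\int_{u_0h}^{yh}\Delta\le\int_{yh-t}^{yh+t}D\le2t\Lambda(yh)^\eta\Big(1+\frac t{u_0h}\Big)^\eta .$$

Hence on $[u_0,u_1]$ the function $\Delta(hu)$ equals $2t\Lambda h^{\eta-1}(1+o(1))$ times an element of $W$. The terms with $j>3$ in (11) carry an additional factor $O(b^2/h^2)$. By (10),

$$S_2\le2cb^\gamma t\,\frac{\mu_3}A\Big(\sup_{w\in W}\int\chi_3w+o(1)\Big).$$

As $p$ is odd with bounded coefficients, $p(x+t)+p(x-t)=2p(x)+O(t^2x)$. Thus (12) gives $S_3=O(t^2b^2)=o(tb^\gamma)$.

Finally, $|S_4|\le2L\int_0^\infty|\psi_n(x)|(x+t)^\beta dx$. For $\beta\le3$ this bound is $2c\delta b^\gamma(\mu_m+o(1))$, by (9). For $\beta>3$ the inner part contributes $O(b^{\beta+1})=o(h^{\beta-3}b^4)$, and (10) gives

$$|S_4|\le2c\delta b^\gamma\,\frac{\mu_3}A\Big(\int|\chi_3|u^\beta du+o(1)\Big).$$

At $t=0$ only $S_4$ is present, which proves the first assertion. For the second, use $\delta\le t(1+o(1))$ and $\mu_3N(\chi_3)/A\le\mu_3+\varepsilon I$, and add the four bounds. $\square$

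For $\delta=sn^{-\nu}$ define

$$z=\big(2nc^2\delta^2b^{2\gamma-1}I/M\big)^{1/2}.\tag{16}$$

By (8) and (9), $z$ does not depend on $n$ and is a constant multiple of $s^{1/(2\nu)}$. The next proposition provides the least favourable densities.

**Proposition 2** *Let $\delta=sn^{-\nu}$. There are numbers $z'$ arbitrarily close to $z$ with the following property. For large $n$ there exist $f^-,f^+\in\mathcal F$, with modes $-\delta$ and $\delta$, such that $v=f^+/f^--1$ satisfies*

$$\sup|v|\to0,\qquad n\int v^2f^-\to4z'^2 .$$

**Proof** *Step 1: a symmetric density.* Let $cr^\gamma/\gamma<M_*<M$. Choose a smooth function $\varphi_*>0$ on $(0,\infty)$ which equals $cx^{\gamma-1}$ on $(0,r]$, is a multiple of $e^{-x}$ for large $x$, and satisfies

$$\int\varphi_*=M_*,\qquad2\int x\varphi_*=1.$$

This is possible. If the mass not yet assigned is concentrated near $r$, then $2\int x\varphi_*<1$ by (2). If it is placed far to the right, then $2\int x\varphi_*>1$. A convex combination gives equality.

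Then $f_*(x)=\int_{|x|}^\infty\varphi_*$ belongs to $\mathcal F$, with $D=0$ and $f_o=0$. We also fix a smooth $\zeta\ge0$ with compact support in $(r,r+1)$ and $2\int x\zeta=1$.

*Step 2: two functions $\varphi$ and $g$ on $(0,\infty)$.* Let first $\beta\le3$. Take a smooth $\kappa$ with $0\le\kappa(u)\le\min(1,u^{\beta+1-\gamma})$ which vanishes near $0$ and equals $1$ on $[2,\infty)$. Put $\kappa_n(x)=\kappa(x/b)$ and

$$\varphi=\kappa_n\varphi_*,\qquad g=(1-\kappa_n)\varphi_*,\qquad G(u)=(1-\kappa(u))u^{\gamma-1}.$$

In this case we set $\varphi_1=d=0$ and $\pi_n=0$.

Now let $\beta>3$. Fix $\lambda\in(0,1)$ and put $\lambda'=(1+\lambda)/2$. Let $q$ be admissible with $q_3=A$. The function $w_0=(q-u^\beta)_+$ is continuous, has bounded support, belongs to $W$, and satisfies $|w_0-q|\le u^\beta$. There are $a>0$ and a smooth $w\ge0$ of bounded support with

$$w=\lambda q\ge\lambda Au^3/2\ \text{ on }[0,a],\qquad|w(u)-\lambda q(u)|\le\lambda'u^\beta,\qquad\int_0^yw\le\lambda'y^\eta.\tag{17}$$

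Indeed, take $w=\lambda(\xi q+(1-\xi)w_1)$. Here $\xi$ is a smooth cutoff equal to $1$ on $[0,a]$ and to $0$ beyond $2a$, and $w_1\ge0$ is a smooth uniform approximation of $w_0$ supported in a fixed bounded interval. Inserting $q$ adds at most $\min(y,2a)^{\beta+1}$ to the integral over $[0,y]$. So (17) holds if first $a$ and then the approximation error are taken small.

Let $\kappa$ be smooth with values in $[0,1]$, equal to $0$ on $[0,a/2]$ and to $1$ on $[a,\infty)$. Put $\kappa_n(x)=\kappa(x/h)$ and

$$\varphi_1(x)=\Lambda h^{\eta-1}w(x/h)=\frac{Lh^\beta}\delta\,w(x/h),$$

$$g=\big((1-\kappa_n)\varphi_*-\varphi_1\big)_+,\qquad d=\big(\varphi_1-(1-\kappa_n)\varphi_*\big)_+,$$

$$\pi_n=2\int x\,d(x)\,dx=O(h^{\eta+1}),\qquad\varphi=\varphi_1+\kappa_n\varphi_*-\pi_n\zeta,\qquad G(u)=(u^{\gamma-1}-\lambda u^3)_+ .$$

By (10) and (17), $\varphi_1(bu)/(cb^{\gamma-1})$ tends to $\lambda u^3$ locally uniformly, and it is at least $\lambda u^3/2$ for $bu\le ah$. Also $g=0$ beyond $ah$.

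In both cases, therefore,

$$\varphi+g=\varphi_*+d-\pi_n\zeta,\qquad0\le d\le\varphi_1,\qquad\frac{g(bu)}{cb^{\gamma-1}}\to G(u).\tag{18}$$

The convergence is bounded, with all supports in a fixed bounded interval. By the choice of $\kappa$ or of $\lambda$, the function $G$ can be made arbitrarily close to $\psi$ in $L^2(0,\infty)$.

*Step 3: the densities.* Extend $\varphi$ and $g$ as odd functions; then $\varphi$ is smooth on $\mathbb R$. Define

$$f^+(\delta+x)=\int_{|x|}^\infty(\varphi+g)-\delta\varphi(x),\qquad f^-(x)=f^+(-x).$$

By (18), $f^+$ integrates to one. We check Assumption $\mathcal F$ at $\theta=\delta$.

We have $|(\kappa_n\varphi_*)'|\le C\varphi_*/b$. For $\beta>3$, the function $\delta\varphi_1'$ is $O(h^{\beta-3}x^2)$ and vanishes for $x>Ch$. Hence $\delta|\varphi'|=o(\varphi_*)$ uniformly on $(0,\infty)$, and eventually $\varphi+g-\delta|\varphi'|\ge\varphi_*/2$. It follows that $f^+$ is unimodal with mode $\delta$, and that

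$$f^+(\delta+x)\ge f_*(x)/2.\tag{19}$$

The height $f^+(\delta)$ tends to a limit $M'$. This limit is $M_*+\Lambda\int w$ if $\beta>3$ and $\eta=0$, and $M_*$ otherwise. In the former case $\int w\le\lambda'<1$. So (2) allows us in either case to choose $M_*$ such that $M'$ is smaller than $M$ and arbitrarily close to it. Then (3) holds for large $n$.

Condition (5) holds with $D(x)=\int_0^xd\le\int_0^x\varphi_1\le\Lambda x^\eta$.

The odd part is $f_o=-\delta\varphi$. For $\beta\le3$, (9) gives $|f_o(x)|\le Lx^\beta$ on $[0,r]$. For $\beta>3$ take $p(x)=-\lambda Lh^\beta q(x/h)$. Then on $[0,r]$, for large $n$,

$$|f_o(x)-p(x)|\le\lambda'Lx^\beta+c\delta x^{\gamma-1}\mathbf 1\{x\ge ah/2\}\le Lx^\beta,$$

because $\delta h^{\gamma-1-\beta}=O(h^{\gamma-\eta})$. Thus $f^+\in\mathcal F$, and $f^-\in\mathcal F$ by reflection.

*Step 4: their distance.* We have

$$f^+(x)-f^-(x)=\int_{x-\delta}^{x+\delta}g+R(x),$$

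where $R$ is the error of the trapezoidal rule:

$$R(x)=\int_{x-\delta}^{x+\delta}\varphi-\delta\big(\varphi(x-\delta)+\varphi(x+\delta)\big)=-\int_{-\delta}^\delta y\,\varphi'(x+y)\,dy=-\frac12\int_{-\delta}^\delta(\delta^2-y^2)\varphi''(x+y)\,dy .$$

The term involving $g$ tends to zero uniformly. It vanishes outside $[-Cb,Cb]$, and on this interval $f^-\to M'$ uniformly. By (18) and $\delta/b\to0$, the integral of its square is

$$8c^2\delta^2b^{2\gamma-1}\Big(\int_0^\infty G^2+o(1)\Big).$$

From $\delta|\varphi'|=o(\varphi_*)$, $\varphi_*\le Cf_*$ and (19) we get $\sup|R|/f^-\to0$. By (19) and the exponential tails,

$$\int\frac{R^2}{f^-}\le C\delta^6\Big(1+\int(\varphi'')^2\Big)\le C\delta^6\big(b^{2\gamma-5}+h^{2\eta-5}\big),$$

where the last term occurs only for $\beta>3$. Since $n\asymp\delta^{-2}b^{1-2\gamma}$ and $b\ge c_1h^2$,

$$n\delta^6b^{2\gamma-5}\asymp(\delta/b)^4\to0,\qquad n\delta^6h^{2\eta-5}\le Ch^{4\beta-7-2\eta}\to0 .$$

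The assertion follows with $z'^2=z^2\,(M/M')\int_0^\infty G^2/I$. $\square$

For an estimator $T_n$ put

$$R_n(T_n,\delta)=\sup_{f\in\mathcal F}\max\big\{\mathbb P_f(T_n\ge\theta+\delta),\ \mathbb P_f(T_n\le\theta-\delta)\big\},$$

and let $\Phi$ be the standard normal distribution function. The two propositions lead to our main result.

**Theorem 1** *Let $\delta=sn^{-\nu}$ with $\nu$ from (8), and let $z$ be given by (9) and (16). Then*

$$\lim_{n\to\infty}\ \inf_{T_n}R_n(T_n,\delta)=\Phi(-z),$$

*where the infimum extends over all estimators. Under $\mathcal H$ and $\mathcal K$, the estimator $\theta_n$ satisfies*

$$\limsup_{n\to\infty}R_n(\theta_n,x\delta)\le\Phi(-(1-\varepsilon)xz)\qquad\text{for each }x\ge1.\tag{20}$$

*In particular, $n^{-\nu}$ is the minimax rate in probability over $\mathcal F$, and $\theta_n$ attains it.*

**Proof** *Lower bound.* Take $f^\pm$ from Proposition 2. Under $f^-$ the variables $v(X_i)$ are centred and uniformly small. By Taylor expansion and Lindeberg's theorem, $\ell_n=\sum\log(1+v(X_i))$ converges in law to $N(-2z'^2,4z'^2)$. For any $T_n$,

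$$2R_n(T_n,\delta)\ge\mathbb P_{f^-}(T_n\ge0)+\mathbb P_{f^+}(T_n\le0)\ge\mathbb E_{f^-}\min(1,e^{\ell_n})\to2\Phi(-z').$$

Now let $z'\to z$. Since $\varepsilon$ can be taken arbitrarily small, it remains to prove (20). We may assume $\theta=0$ and work on $\Omega_n$. Note that $\sqrt{b/n}\asymp\delta b^\gamma$.

*The pilot estimator.* Put $H=\mathbb E\hat f_n^0$, so that

$$H'(t)=\int_0^b\psi(y/b)\big(f(t+y)-f(t-y)\big)dy.$$

For $t\ge b$ this is nonpositive, by (3). For $0\le t,y\le b$, (5) and (6) give

$$f(t+y)-f(t-y)\le-2c(2b)^{\gamma-2}yt+Cb^m .$$

Hence $H'(t)\le-c_1b^\gamma t+Cb^{m+1}$ on $[0,b]$. As $b^{m+1-\gamma}=o(\tau)$, we obtain $H(t)\le H(0)-c_1b^\gamma\tau^2/4$ for all $t\ge\tau$ and large $n$. The same holds for $t\le-\tau$. By (14),

$$\sup|\hat f_n^0-H|\le Cb\,\omega_n(2b)=O\big(\delta b^{\gamma+1}\sqrt{\log n}\big)=o(b^\gamma\tau^2).$$

Thus $|\theta_n^0|\le\tau$. The interval over which $\hat f_n$ is maximized therefore contains $[-\tau,\tau]$ and is contained in $[-3\tau,3\tau]$.

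*The final estimator.* Put $Z(t)=n^{-1}\sum\psi_n(X_i-t)-S(t)$. The total variation of $\psi_n$ is bounded, so (14) gives

$$\sup_{|t|\le3\tau}|Z(t)-Z(0)|\le C\omega_n(3\tau)=o\big(\sqrt{b/n}\big).$$

If $\theta_n\ge x\delta$, then $S(t)+Z(t)\ge0$ for some $t$ between $x\delta(1-1/\log n)$ and $3\tau$. By (15) and (16), this forces

$$Z(0)\ge2cIb^\gamma x\delta\,(1-\varepsilon-o(1))=xz\sqrt{2MIb/n}\,(1-\varepsilon-o(1)).$$

Now $Z(0)$ is a mean of $n$ centred, uniformly bounded i.i.d. variables. Their variance is at most $M\int\psi_n^2=2MIb(1+o(1))$, and $nb\to\infty$. Lindeberg's theorem, applied along an arbitrary sequence of densities in $\mathcal F$, bounds the upper limit of the probability of this event by $\Phi(-(1-\varepsilon)xz)$. The event $\theta_n\le-x\delta$ is treated by reflection. $\square$

**Remarks** (a) Put $\nu_0=(\beta+1-\gamma)/(2\beta+1)$. For $\gamma=2$ this is the exponent for smooth peaks. For $\gamma=1$ it is the exponent for locating a kink in a piecewise smooth regression curve (see Bengs and Holzmann, 2019). We have $\nu=\nu_0$ for $\beta\le3$. For $\beta>3$,

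$$(4-\gamma)/7<\nu<\nu_0 .$$

The second inequality follows from the identity

$$(4-\eta)(\beta+1-\gamma)-(4-\gamma)(\beta+1-\eta)=(\beta-3)(\gamma-\eta).$$

Some values for $\beta>3$ are:

| Peak | $\nu$ | $\nu_0$ |
|---|---|---|
| $\gamma=2,\ \eta=0$ | $\dfrac{\beta+1}{2\beta+8}$ | $\dfrac{\beta-1}{2\beta+1}$ |
| $\gamma=2,\ \eta=1$ | $\dfrac{2\beta}{4\beta+9}$ | $\dfrac{\beta-1}{2\beta+1}$ |
| $\gamma=1,\ \eta=0$ | $\dfrac{3\beta+3}{6\beta+10}$ | $\dfrac{\beta}{2\beta+1}$ |

(b) For $\eta=1$ the densities $f^\pm$ are Lipschitz, uniformly in $n$. So the loss in the rate does not require jumps or unbounded slopes. It is a worst-case effect, since $f^\pm$ depend on $n$.

(c) For $\gamma=2$ and $\beta=3$, the estimator with the biweight kernel is asymptotically minimax among all estimators, including the constant.

(d) By (20), $[\theta_n-\delta,\theta_n+\delta]$ has asymptotic coverage at least $1-2\Phi(-(1-\varepsilon)z)$, uniformly over $\mathcal F$. We claim exact optimality only for the one-sided criterion, and we do not claim asymptotic normality of $\theta_n$.

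(e) We have not used the limit theorem of Ziegler (2003), whose proof rests on uniform consistency of the estimated second derivative. At a kink, the expectation of that estimate contains the term $(f'(\theta+0)-f'(\theta-0))h^{-1}K((x-\theta)/h)$. Its supremum near $\theta$ diverges as $h\to0$, even if $K(0)=0$.

## 4 Kernels with a single bandwidth

For smooth densities, smoothness beyond the third order is exploited by a kernel of higher order. Over $\mathcal F$ this does not work: the exponent $(4-\gamma)/7$, which belongs to $\beta=3$, cannot be exceeded in this way.

**Theorem 2** *Let $\beta>3$. Let $K$ be even, twice continuously differentiable and compactly supported, with $\int K=1$; negative values are allowed. Let $k=k_n\to0$ be non-random, and let $T_n$ be the smallest maximizer of*

$$\hat f(t)=\frac1{nk}\sum_{i=1}^nK\Big(\frac{t-X_i}k\Big).$$

*If $0<d_n=o(n^{-(4-\gamma)/7})$, then $\inf_{f\in\mathcal F}\mathbb P_f(|T_n-\theta|\le d_n)\to0$.*

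**Proof** We may assume that $K$ is supported in $[-1,1]$. Put $\ell=n^{-1/(2\gamma+1)}$; then $d_n=o(\ell)$. Passing to subsequences, we may assume that $k/\ell$ is either bounded or tends to infinity. We use $f_*$ and $\zeta$ from the proof of Proposition 2, and $\theta=0$ throughout.

*Case 1: $k\le C_1\ell$.* Take $f=f_*$. Let $\bar f$ be the density which equals $f_*(0)$ for $|x|\le(2+C_1)\ell$ and is a constant multiple of $f_*$ elsewhere. Then $\int(f_*-\bar f)^2/\bar f=O(\ell^{2\gamma+1})=O(1/n)$. By the Cauchy-Schwarz inequality, $\mathbb P_{f_*}(E)\le C\,\mathbb P_{\bar f}(E)^{1/2}$ for every event $E$.

For $0\le x\le\ell/2$, let $E_x$ be the event that the smallest maximizer of $\hat f$ on $[x-\ell,x+\ell]$ lies within $d_n$ of $x$. Under $\bar f$ all these events have the same probability. If $|x-y|>2d_n$, then $E_x$ and $E_y$ are disjoint for large $n$, since otherwise both maximizers would lie in both windows and hence coincide. So $\mathbb P_{\bar f}(E_0)=O(d_n/\ell)\to0$. Finally, $\{|T_n|\le d_n\}\subset E_0$.

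*Case 2: $k/\ell\to\infty$ and $\int u^2K\ne0$.* Take $f=f_*+a\vartheta$, where $\vartheta$ is smooth, odd, compactly supported and equal to $x^3$ on $[-r,r]$. For small fixed $a>0$ we have $f\in\mathcal F$.

The variable $\hat f'(0)$ is asymptotically normal, with mean $3ak^2\int u^2K$ and standard deviation of exact order $(nk^3)^{-1/2}$. Put $\alpha_n=k^2+(nk^3)^{-1/2}$. Then no subsequential limit law of $\hat f'(0)/\alpha_n$ has an atom at zero.

For $|t|\le k$ we have $\mathbb E|\hat f''(t)|\le C(k^{\gamma-2}+(nk^5)^{-1/2})\le Ck^{\gamma-2}$. Hence

$$\sup_{|t|\le d_n}|\hat f'(t)-\hat f'(0)|=O_P(d_nk^{\gamma-2})=o_P(\alpha_n),$$

because $k^{4-\gamma}+(nk^{2\gamma-1})^{-1/2}\ge n^{-(4-\gamma)/7}$ for every $k$. With probability tending to one, $\hat f'$ therefore has no zero in $[-d_n,d_n]$.

*Case 3: $k/\ell\to\infty$ and $\int u^2K=0$.* Now $K$ takes negative values, so that $K'(u_0)>0$ for some $u_0\in(0,1)$. The even function $Q(y)=\int_{-u_0}^{u_0}K(y-u)du$ has $Q''(0)=2K'(u_0)>0$. Hence $Q(y_0)>Q(0)$ for some $y_0>0$. Take

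$$f(x)=f_*(x)+ak^\eta\,\mathbf 1\{|x|\le u_0k\}-2au_0k^{\eta+1}\int_{|x|}^\infty\zeta .$$

For small fixed $a>0$ and large $n$ we have $f\in\mathcal F$. Uniformly for $|y|\le y_0$,

$$\mathbb E\hat f(yk)=f_*(0)+ak^\eta Q(y)+O(k^\gamma)+O(k^{\eta+1}).$$

The stochastic error of $\hat f$ is $O_P((nk)^{-1/2})=o_P(k^\gamma)$ at the points $0$ and $y_0k$. Its oscillation on $[-d_n,d_n]$ is $O_P(d_n(nk^3)^{-1/2})$, which is smaller still. As $\eta<\gamma$ and $d_n=o(k)$, we obtain $\hat f(y_0k)>\max_{|t|\le d_n}\hat f(t)$ with probability tending to one. $\square$

**Remark** Case 3 explains the size of the outer part in (11). A kernel which removes the cubic bias has to increase somewhere on $(0,\infty)$, and a steep flank of $f_e$ at that distance pushes the maximum away from $\theta$. In (11) the increasing part is made so flat that even the steepest flank permitted by (5) cannot outweigh the inner part.

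## 5 Testing for a peak at a preassigned location

The estimator $\theta_n$ requires knowledge of $\gamma,\eta,c$ and $\Lambda$. At the price of a logarithmic factor this can be avoided. For a given $t$, consider the null hypothesis

$$H_t:\ \text{Assumption }\mathcal S\text{ holds at the point }t .$$

In the spirit of Donoho (1988) and Dümbgen and Walther (2008), we accept $H_t$ if and only if some density $\tilde f$ which satisfies $H_t$ fits the data, in the sense that

$$\Big|P_n(U)-\int_U\tilde f\Big|\le\omega_n(|U|)\quad\text{for all bounded intervals }U .$$

Let $\mathcal C_n$ be the set of accepted $t$. It depends on $\beta,L,M$ and $r$ only.

**Theorem 3** *If $f$ satisfies $\mathcal S$ at $\theta$ and $n\ge2$, then $\theta\in\mathcal C_n$ on the event $\Omega_n$, which has probability at least $1-1/n$. For all $\gamma,\eta,c,\Lambda$ as in Section 2 there are $C$ and $n_0$ such that, for $n\ge n_0$ and all $f\in\mathcal F$,*

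$$\sup_{t\in\mathcal C_n}|t-\theta|\le C(\log n/n)^\nu\qquad\text{on }\Omega_n .$$

**Proof** For the first assertion take $\tilde f=f$. For the second, let $\theta=0$ and $\delta=(\log n/n)^\nu$. Use $\mathcal H$ and $\mathcal K$, with $\varepsilon=1/4$ if $\beta>3$. Then $\omega_n(b)\asymp\delta b^\gamma$. Let $t\in\mathcal C_n$, with corresponding density $\tilde f$. By reflection we may assume $t>0$. On $\Omega_n$,

$$\Big|\int_U(f-\tilde f)\Big|\le2\omega_n(|U|)\quad\text{for all bounded intervals }U.\tag{21}$$

Suppose that $t>\tau$. Then $\tilde f$ is nondecreasing on $[0,\tau]$, so that (5), (6) and (21) give

$$c_2\tau^{\gamma+1}-C\tau^{m+1}\le\int_0^{\tau/2}f-\int_{\tau/2}^\tau f\le4\omega_n(\tau)\le C\delta b^\gamma .$$

This is impossible for large $n$, because $m>\gamma$ and $\delta b^\gamma=o(\tau^{\gamma+1})$.

Suppose next that $\delta\le t\le\tau$. By (15), $S(t)\le-cIb^\gamma t$ for large $n$. The first part of Proposition 1, applied to $\tilde f$ at the point $t$, gives

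$$\Big|\int\psi_n(x)\tilde f(t+x)dx\Big|\le C\delta b^\gamma .$$

Using (21) as in (14), separately for the inner and the outer part of $\psi_n$, we see that this integral differs from $S(t)$ by at most

$$C\big(\omega_n(b)+(b/h)^4\omega_n(h)\big)\le C\delta b^\gamma ,$$

where the second term occurs only for $\beta>3$. Hence $t\le C\delta$. $\square$

By Theorem 1, the diameter of $\mathcal C_n$ is thus within a logarithmic factor of the minimax rate, simultaneously for all $\gamma$ and $\eta$. We do not know whether this factor is necessary.
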